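# Voltage regulation in buck–boost converters with an unknown constant power load: a short stability proof below a critical load power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dc–dc converter that supplies another, tightly regulated, converter sees a constant power load (CPL), which tends to destabilize it. For the buck–boost topology, Soriano-Rangel, He, Mancilla-David and Ortega designed an adaptive passivity-based controller and based its stability proof on a symbolic expansion of the Hessian of the shaped energy. In this paper, that expansion is replaced by one identity, checked by hand, which writes the Hessian at the operating point as a sum of two rank-one matrices. The controller and the range of gains are the original ones, with misprints corrected. Local exponential stability, with and without adaptation, and an invariant estimate of the domain of attraction for known power follow, provided the load power is below an explicit critical value. The original statement omits this proviso and is false without it: above the critical value, the prescribed gains make the operating point a saddle.

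## I. Introduction

Buck–boost converters are used in vehicles and dc microgrids to hold a voltage that may lie on either side of the source voltage. Their load is often a second converter drawing a fixed power. The current of such a CPL rises when its voltage falls, so stability has to be secured by feedback.

He, Ortega, Machado and Li [2] addressed this problem for a normalized model. They combined interconnection and damping assignment passivity-based control (IDA–PBC) [3] with an immersion and invariance (I&I) estimator [4]. Soriano-Rangel, He, Mancilla-David and Ortega [1] carried out the design in physical variables and tested it experimentally. In both papers the energy function is found by computer algebra, and its gradient, its Hessian and two principal minors are then expanded. The adaptive case is settled with a theorem on cascades.

Several general results ease such definiteness checks. Kotyczka [5] avoids them by assigning the linearized closed-loop dynamics. Grillo, Salomone and Zuccalli [6, Sec. 3.2] note, for mechanical systems, that differentiating the matching equation determines part of the Hessian. That idea is used below. Wu, Liu, Zhang, Hu and Ortega [7, Thm. 4] pass to characteristic coordinates and use a Schur complement to show that, if this part is positive, some solution has a positive definite Hessian. Assumption 3 below is their positivity condition for the present system. Neither [6] nor [7] treats this converter.

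The observation added here is that the particular solution of the matching equation is a sum of homogeneous terms. The rest of the Hessian can therefore be read from a rational function of one variable. The contributions are:

- A proof of Propositions 1 and 2 of [1], for load powers below a critical value, which computes no entry of the Hessian and needs no computer algebra, characteristic coordinates or cascade theorem.
- A proof that the restriction on the power cannot be dropped.

The statement printed in [1] cannot be proved literally. It lacks the bound on the power, some of its formulas are misprinted, and its sublevel set must be read as a connected component. What is proved here is the statement with these three corrections. The controller and the estimator are due to [1], [2].

Section II recalls the model and the problem. Section III states the results. Section IV justifies the corrections and gives examples, and Section V concludes. The proofs are in the Appendix.

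## II. System model and control problem formulation

### A. Model of the converter with a CPL

In continuous conduction, the averaged inductor current $x_1>0$ and output voltage $x_2>0$ obey

$$
L\dot x_1=-(1-u)x_2+uE,\qquad C\dot x_2=(1-u)x_1-\frac{P}{x_2}. \tag{1}
$$

Here $u$ is the duty ratio. The inductance $L$, capacitance $C$, input voltage $E$ and load power $P$ are positive constants. With $v_T:=E+x_2$, the model reads $\dot x=f(x)+g(x)u$, where

$$
f=\begin{bmatrix}-x_2/L\\ (x_1-P/x_2)/C\end{bmatrix},\qquad
g=\begin{bmatrix}v_T/L\\ -x_1/C\end{bmatrix}. \tag{2}
$$

A voltage reference $x_{2\star}>0$ determines the operating point $x_\star$ through

$$
x_{1\star}=P\left(\frac1{x_{2\star}}+\frac1E\right). \tag{3}
$$

A star will denote evaluation at $x_\star$.

### B. Control problem formulation

*Assumption 1:* The controller knows $L$, $C$ and $E$, but not $P$.

*Assumption 2:* Both $x_1$ and $x_2$ are measured.

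*Assumption 3:* The load power satisfies

$$
P<P_{\max}:=x_{2\star}^2\sqrt{\frac{CE}{2L(E+x_{2\star})}}. \tag{4}
$$

The goal is to make $x_\star$ asymptotically stable and to exhibit an invariant subset of $\mathbb R^2_{>0}$ from which all solutions converge to $x_\star$.

## III. Control scheme

The power is first treated as known and is afterwards replaced by an estimate.

### A. IDA–PBC

Put $a:=\sqrt{2L/C}$, $r:=\sqrt{a^2x_1^2+x_2^2}$ and $z:=r^2/2$. On $\mathbb R^2_{>0}$ define

$$
F_d(x):=\begin{bmatrix}-\dfrac{x_2}{Lx_1}&-\dfrac{2x_2}{Cv_T}\\[3mm] \dfrac{2x_2}{Cv_T}&-\dfrac{a^2Ex_1}{Cv_T^2}\end{bmatrix}, \tag{5}
$$

$$
H_0(x):=-\frac{Ex_2}{a^2}-\frac Pa\arctan\frac{ax_1}{x_2}-\frac{PE}{ar}\operatorname{artanh}\frac{ax_1}{r}. \tag{6}
$$

Four constants will be used:

$$
\begin{aligned}
\alpha&:=\frac{Ex_{2\star}}{a^2}, &\qquad \beta&:=\frac{PE}{ar_\star}\operatorname{artanh}\frac{ax_{1\star}}{r_\star},\\
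b&:=Ex_{1\star}+\frac{PE}{x_{2\star}}, & \Delta&:=Ex_{2\star}-\frac{a^2PEx_{1\star}}{x_{2\star}^2}.
\end{aligned} \tag{7}
$$

By (3), $\Delta=Ex_{2\star}(1-P^2/P_{\max}^2)$, so Assumption 3 says that $\Delta>0$. For a gain $k_1$, the shaped energy and the control law are

$$
H_d(x):=H_0(x)-H_0(x_\star)+\frac{\alpha-\beta}{r_\star^2}(z-z_\star)+\frac{k_1}{2}(z-z_\star)^2, \tag{8}
$$

$$
\bar u(x,P,k_1):=\frac{g^\top(F_d\nabla H_d-f)}{g^\top g}. \tag{9}
$$

**Proposition 1.** *Consider (1) with $u=\bar u(x,P,k_1)$, where $P\ne P_{\max}$ and*

$$
k_1>\kappa:=\frac1{r_\star^4}\left(\frac{b^2}{\Delta}-\alpha+3\beta\right). \tag{10}
$$

*If $P<P_{\max}$, then:*

- *$x_\star$ is a locally exponentially stable equilibrium, with strict Lyapunov function $H_d$.*
- *For every sufficiently small $c>0$, the connected component $\Omega_x$ of $\{x\in\mathbb R^2_{>0}\mid H_d(x)\le c\}$ that contains $x_\star$ is a compact neighborhood of $x_\star$ on which $0<\bar u<1$. If $x(0)\in\Omega_x$, then $x(t)\in\Omega_x$ for all $t\ge0$ and $x(t)\to x_\star$.*

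*If $P>P_{\max}$, then $x_\star$ is a saddle, and hence unstable.*

*Proof:* See Section A of the Appendix.

### B. I&I power estimator

Let $\bar u(x,\hat P,k_1)$ denote (9) with $P$ replaced by $\hat P$ throughout, including in (3).

**Proposition 2.** *Let Assumptions 1–3 hold, and let $\gamma>0$ and $k_1>\kappa$. Then (1), with $u=\bar u(x,\hat P,k_1)$ and*

$$
\hat P=P_I-\tfrac12\gamma Cx_2^2,\qquad
\dot P_I=\gamma x_1x_2(1-u)+\tfrac12\gamma^2Cx_2^2-\gamma P_I, \tag{11}
$$

*has a locally exponentially stable equilibrium at $(x,\hat P)=(x_\star,P)$.*

*Proof:* See Section B of the Appendix.

## IV. Comparison with the original statement and examples

Nothing in this section is needed to prove Propositions 1 and 2.

### A. Controller and gain condition

In [1], $H_d$ is constructed as a solution of the matching equation [1, Eq. (15)], which is (13) below, with free term $\frac{k_1}2(z+k_2)^2$. The constant $k_2$ is chosen so that $\nabla H_d(x_\star)=0$. For $k_1\neq0$, and up to an additive constant, this is (8) with

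$$
k_2=\frac{\alpha-\beta}{k_1r_\star^2}-z_\star .
$$

The printed function [1, Eq. (4)] has $\arctan$ where (6) has $\operatorname{artanh}$, and two of its coefficients differ. As printed, it does not solve the matching equation. The printed $k_2$ [1, Eq. (7)] has the same $\arctan$, and its two explicit occurrences of $E$ have the wrong sign.

For implementation, the gradient is

$$
\nabla H_d=\frac{Pv_T}{r^2x_2}\begin{bmatrix}-x_2\\x_1\end{bmatrix}-\begin{bmatrix}0\\E/a^2\end{bmatrix}
+\left(\frac{PE}{ar^3}\operatorname{artanh}\frac{ax_1}r+k_1(z+k_2)\right)\nabla z. \tag{12}
$$

Inserting (12) in (9) gives the law [1, Eq. (3)] term by term, with $W=Cr^2$ and with $\operatorname{artanh}$ for $\arctan$. Likewise, using $P=Ex_{1\star}x_{2\star}/v_{T\star}$ in (10) gives

$$
\kappa=\frac{3\beta}{r_\star^4}-\left.\frac{P\left[x_2^2v_T^2-a^2x_1^2(x_2^2+5Ex_2+5E^2)\right]}{a^2r^4x_1\,(x_2^2v_T-a^2Ex_1^2)}\right|_{x=x_\star}.
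$$

After the same replacement, this is the constant $k_1''$ of [1, Eq. (28)]. Hence (10) covers every gain allowed by the original condition $k_1>\max\{k_1',k_1''\}$, and $k_1'$ is not needed. At $P=P_{\max}$ the denominator vanishes and the original condition is undefined.

*Remark 1:* The printed law with $\arctan$ is also stabilizing. Suppose that $\arctan$ is kept in [1, Eqs. (3), (7), (28)] and that only the signs in $k_2$ are corrected. Under Assumption 3, the exponential stability claims of Propositions 1 and 2 then hold for every nonzero $k_1>k_1''$. This complement is proved in Section C of the Appendix.

### B. The bound on the power

No other reading of the formulas gives a result valid for all parameters. Take $L=C=E=P=x_{2\star}=1$, so that $x_{1\star}=2$ and $P_{\max}=1/2$. The equilibrium duty ratio is $1/2$. In the deviations $e_1,e_2,e_u$ from equilibrium, the linearization of (1) is

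$$
\dot e_1=-\tfrac12e_2+2e_u,\qquad \dot e_2=\tfrac12e_1+e_2-2e_u .
$$

Thus $\frac{d}{dt}(e_1+e_2)=\frac12(e_1+e_2)$ for every input, and no continuously differentiable feedback stabilizes $x_\star$.

The bound is mild for the prototype in [1], where $E=15$ V, $L=216.8$ µH and $C=1380$ µF. There $P_{\max}$ is about 680 W for $x_{2\star}=25$ V and about 190 W for $x_{2\star}=12$ V, whereas the tested loads do not exceed 30 W.

### C. The sublevel set

For fixed $x_1$, (6) and (8) show that $H_d\to-\infty$ as $x_2\to0^+$. Every full sublevel set therefore contains points where $H_d<0=H_d(x_\star)$. Since $H_d$ does not increase along solutions, these points are not attracted to $x_\star$. The estimate must be the component around $x_\star$, which is also the set that the local convexity argument of [1] concerns.

## V. Conclusions

For load powers below $P_{\max}$, the local stability of the adaptive IDA–PBC of [1] has been reduced to the identity (15). One of its terms is fixed by the converter and carries the bound on the power. The other is set by the designer and carries the bound on the gain.

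## Appendix

Only the following textbook facts on smooth systems are quoted [8, Ch. 4].

- A matrix $A$ is Hurwitz if $QA+A^\top Q<0$ for some symmetric $Q>0$.
- An equilibrium is locally exponentially stable if its Jacobian is Hurwitz, and unstable if the Jacobian has a positive eigenvalue.
- If, on a compact forward invariant set, a smooth function has negative time derivative except at one equilibrium, then all solutions in the set converge to that equilibrium.

### A. Proof of Proposition 1

*1) Matching.* The row $g^\perp:=[Lx_1\;\;Cv_T]$ annihilates $g$. From (2) and (5),

$$
g^\perp F_d=[\,x_2\;\;-a^2x_1\,]=:w^\top,\qquad g^\perp f=Ex_1-P-\frac{PE}{x_2}=:\sigma .
$$

The derivative $D:=w^\top\nabla$ satisfies

$$
Dr=0,\qquad Dx_2=-a^2x_1,\qquad D\arctan\frac{ax_1}{x_2}=a,\qquad D\operatorname{artanh}\frac{ax_1}{r}=\frac{ar}{x_2}.
$$

Applying these to (6) and (8) gives

$$
w^\top\nabla H_d=\sigma. \tag{13}
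$$

Hence $F_d\nabla H_d-f$ is annihilated by $g^\perp$, so it is a multiple of $g$. By (9) it equals $g\bar u$, and the closed loop is $\dot x=F_d\nabla H_d$.

*2) The Hessian.* The vectors $w_\star$ and $x_\star$ form a basis, since their determinant is $r_\star^2$. Equation (13) describes $H_d$ in the first direction, and homogeneity describes it in the second. Indeed, the three terms of $H_0$ are homogeneous of degrees $1$, $0$ and $-1$, and $z$ has degree $2$. For $s>0$, therefore,

$$
H_d(sx_\star)=\text{const}-\alpha s-\frac\beta s+\frac{\alpha-\beta}{2}s^2+\frac{k_1r_\star^4}{8}(s^2-1)^2. \tag{14}
$$

The derivative of (14) vanishes at $s=1$, and $\sigma(x_\star)=0$ by (3). So $\nabla H_d(x_\star)$ is orthogonal to both basis vectors, and is zero.

Let $Q:=\nabla^2H_d(x_\star)$, and put

$$
p:=\nabla\sigma(x_\star)=\begin{bmatrix}E\\ PE/x_{2\star}^2\end{bmatrix},\qquad
q:=\nabla z(x_\star)=\begin{bmatrix}a^2x_{1\star}\\ x_{2\star}\end{bmatrix}.
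$$

Then $p^\top w_\star=\Delta$, $p^\top x_\star=b$, $q^\top w_\star=0$ and $q^\top x_\star=r_\star^2$. Differentiating (13) once at the critical point $x_\star$, and (14) twice at $s=1$, gives

$$
Qw_\star=p,\qquad x_\star^\top Qx_\star=\alpha-3\beta+k_1r_\star^4 .
$$

These two relations determine the symmetric matrix $Q$. It follows that

$$
\boxed{\,Q=\frac1\Delta\,pp^\top+(k_1-\kappa)\,qq^\top\,} \tag{15}
$$

because, by the definition of $\kappa$, the right-hand side satisfies them too. The vectors $p$ and $q$ are independent, as $w_\star$ is orthogonal to $q\neq0$ but not to $p$. Since $k_1>\kappa$, (15) shows that $Q>0$ if $\Delta>0$, and that $\det Q<0$ if $\Delta<0$.

*3) Stability.* The closed loop has an equilibrium at $x_\star$, with Jacobian $A:=F_d(x_\star)Q$. By inspection of (5), $F_d+F_d^\top<0$ and $\det F_d>0$. If $\Delta<0$, then $\det A<0$ and $x_\star$ is a saddle. If $\Delta>0$, then

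$$
QA+A^\top Q=Q\left(F_d(x_\star)+F_d(x_\star)^\top\right)Q<0,
$$

so $A$ is Hurwitz.

*4) Domain of attraction.* Let $\Delta>0$. The first equation of (1) gives $\bar u=x_{2\star}/v_{T\star}\in(0,1)$ at $x_\star$. Choose a closed disc $B\subset\mathbb R^2_{>0}$, centered at $x_\star$, on which $\nabla^2H_d>0$ and $0<\bar u<1$. By strict convexity, $H_d>0$ and $\nabla H_d\ne0$ on $B\setminus\{x_\star\}$. On that set, consequently,

$$
\dot H_d=\nabla H_d^\top F_d\nabla H_d<0 .
$$

For $0<c<\min_{\partial B}H_d$, the set $\{x\in B\mid H_d(x)\le c\}$ is a compact convex neighborhood of $x_\star$ that misses $\partial B$. It therefore equals $\Omega_x$. Since $H_d$ does not increase, solutions cannot leave this set, and so they converge to $x_\star$. ∎

### B. Proof of Proposition 2

Let $\tilde P:=\hat P-P$. As in [1], [2], equations (1) and (11) give, for any $u$,

$$
\dot{\tilde P}=\left[\gamma x_1x_2(1-u)-\gamma\hat P\right]-\gamma\left[x_1x_2(1-u)-P\right]=-\gamma\tilde P .
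$$

The law $\bar u(x,\hat P,k_1)$ is smooth near $(x_\star,P)$, and for $\tilde P=0$ it is the law of Proposition 1. Thus $(x,\tilde P)=(x_\star,0)$ is an equilibrium, with Jacobian

$$
\begin{bmatrix}A&*\\0&-\gamma\end{bmatrix}.
$$

This matrix is Hurwitz because $A$ is. ∎

### C. Proof of Remark 1

Let $\tilde\kappa$ be the printed $k_1''$, that is, (10) with $\arctan$ in $\beta$. Given $k_1>\tilde\kappa$, let $H_d$ and $Q$ correspond to the gain $k_1-\tilde\kappa+\kappa$, which satisfies (10). By (12), the printed law is (9) with $\nabla H_d$ replaced by $\nabla H_d+\varepsilon\nabla z$, where

$$
\varepsilon:=h-h_\star+\frac{3h_\star}{r_\star^2}(z-z_\star),\qquad
h:=\frac{PE}{ar^3}\left(\arctan\frac{ax_1}r-\operatorname{artanh}\frac{ax_1}r\right).
$$

Since $w^\top\nabla z=0$, the matching is preserved and $\dot x=F_d(\nabla H_d+\varepsilon\nabla z)$. Hence $x_\star$ is an equilibrium, with Jacobian $F_d(Q+q\nabla\varepsilon^\top)$. From here on, everything is evaluated at $x_\star$ and stars are omitted.

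The function $h$ is homogeneous of degree $-3$, so $x^\top\nabla\varepsilon=0$. Thus $\nabla\varepsilon=\eta\,[-x_2\;\;x_1]^\top$ with $\eta=-Dh/r^2$. Because $0<\arctan'<\operatorname{artanh}'$ on $(0,1)$, step 1 of Section A yields

$$
0<\eta r^4<PE/x_2=E^2x_1/v_T .
$$

*Determinant.* With $S:=[w\;\;x]$,

$$
S^\top(Q+q\nabla\varepsilon^\top)S=\begin{bmatrix}\Delta&b\\ b-\eta r^4&x^\top Qx\end{bmatrix}.
$$

Its determinant is $\det(S^\top QS)+b\eta r^4>0$, so the Jacobian has positive determinant.

*Trace.* From (15) and $0<\Delta<Ex_2$,

$$
\operatorname{tr}(F_dQ)<\frac{p^\top F_dp}{\Delta}<-\frac{E^2x_2}{Lx_1\Delta}<-\frac{E}{Lx_1}.
$$

The bound on $\eta$ and the inequalities $E<v_T$, $x_2<v_T$ give

$$
\nabla\varepsilon^\top F_dq=\eta\,\frac{x_2(v_T+x_2)(2v_Tx_2+a^2x_1^2)}{Cv_T^2}
<\frac{2Ex_1(2x_2^2+a^2x_1^2)}{Cr^4}
=\frac{E}{Lx_1}\left(1-\frac{x_2^4}{r^4}\right).
$$

The trace of the Jacobian is $\operatorname{tr}(F_dQ)+\nabla\varepsilon^\top F_dq$, which is therefore negative. So the Jacobian is Hurwitz, and Section B applies without change. ∎
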